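\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hist}{\mathcal{H}}

\title{Bad Universal Priors by Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The behavior of the Bayesian agent AIXI depends on its universal prior,
and this dependence need not fade with experience.
The dogmatic prior theorem of \citet{LH:2015} makes this precise:
a suitable prior binds AIXI to any given computable policy
for as long as that policy's value exceeds $\varepsilon$.
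We give a short proof of the full theorem.
We multiply the universal mixture by a constant $q \leq \varepsilon$
on all histories that deviate from the policy.
The policy keeps its value,
while a deviating agent survives its next step with probability at most $q$
and so has value at most $q$.
The proof needs no hell environment, no posterior weights,
and no linearity lemma for the value function.
A similar device shortens the proof that every policy is Pareto optimal.
\end{abstract}

\noindent\textbf{Keywords.}
AIXI, dogmatic prior, universal mixture, semimeasure, Pareto optimality.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:introduction}

How much does the choice of a universal prior matter?
In sequence prediction it affects the error bounds by only a constant.
An agent, however, influences which data it gets to see,
and a prior can keep it away from the very data that would correct that prior.
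This affects AIXI \citep{Hutter:2005},
the agent that maximizes expected discounted reward
under a mixture of all lower semicomputable environments.
\citet{Orseau:2010} showed that AIXI can fail to be asymptotically optimal.
\citet[Thm.~7]{LH:2015} then showed that
a \emph{dogmatic prior} makes it follow an arbitrary computable policy $\pi$
unless the value of $\pi$ becomes very small.
From this central theorem they deduce that
Legg-Hutter intelligence depends drastically on the prior.

Their proof builds an environment that imitates the universal mixture
until the agent deviates from $\pi$,
and then pays reward $0$ forever (\emph{hell}).
It gives this environment a large prior weight,
computes its posterior weight along $\pi$,
and decomposes the value of each action
by a separately proved linearity lemma.
\citet[Sec.~5.2.2]{Leike:2016} adapts the argument
by attaching a hell variant to each environment in the class.
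We know of no simpler proof in the literature.

In Section~\ref{sec:dogmatic} we prove the theorem
by rescaling the given mixture $\xi$ pointwise:
\begin{equation}\label{eq:rescaling}
\xi'(h) ~:=~
\begin{cases}
\xi(h)    &\text{if the history $h$ is consistent with $\pi$,} \\
q\,\xi(h) &\text{otherwise.}
\end{cases}
\end{equation}
The only estimate we need is that a value is at most
the probability of receiving one more percept.
In Section~\ref{sec:Pareto} we also shorten the proof that
all policies are Pareto optimal \citep[Thm.~18]{LH:2015}.
Section~\ref{sec:discussion} compares our argument with the original one,
and Appendix~\ref{app:notation} collects the notation.

Several ideas are borrowed.
Punishing deviations while leaving on-policy predictions alone
is due to \citet{LH:2015},
and moving prior weight one environment at a time follows \citet{Leike:2016}.
\citet[Thm.~5 \& Lem.~6]{MEH:2016} study
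the missing mass of a semimeasure as a probability of death.
They show that death is equivalent to hell
and that an action leading to certain death has value $0$;
our estimate is the quantitative form of the latter fact.
\citet{EC:2026} likewise bound a value through
the conditional probability of an immediate catastrophe,
in a safety theorem for a variant of AIXI.
Our contribution is the observation that
\eqref{eq:rescaling} is already a universal mixture,
and that this reduces the dogmatic prior theorem to a one-step bound.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and Notation}
\label{sec:preliminaries}

The setting is that of \citet{LH:2015}.
Let $\A$ and $\E$ be finite sets of \emph{actions} and \emph{percepts}.
Each percept $e$ carries a \emph{reward} $r(e) \in [0,1]$.
The set of \emph{histories} is $\Hist := (\A \times \E)^*$.
We write $|h|$ for the number of action-percept pairs in $h$
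and $\epsilon$ for the empty history.
A \emph{policy} is a map $\pi: \Hist \to \A$,
and $a_1 e_1 \ldots a_t e_t$ is \emph{consistent with $\pi$} iff
$a_k = \pi(a_1 e_1 \ldots a_{k-1} e_{k-1})$ for all $k \leq t$.

An \emph{environment}, or chronological conditional semimeasure,
is a function $\nu: \Hist \to [0,1]$ such that
\begin{equation}\label{eq:semimeasure}
\sum_{e \in \E} \nu(hae) ~\leq~ \nu(h)
\qquad\text{for all $h \in \Hist$ and $a \in \A$.}
\end{equation}
Here $\nu(h)$ is the probability of the percepts in $h$
when the actions in $h$ are taken,
often written $\nu(e_{1:t} \,\|\, a_{1:t})$.
Strict inequality in \eqref{eq:semimeasure} means that the interaction may end.
The class $\M$ consists of the \emph{lower semicomputable} environments,
those that can be computably approximated from below.

A \emph{universal prior} assigns to every $\nu \in \M$ a weight $w_\nu > 0$,
with total weight at most $1$.
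Its \emph{universal mixture} is the environment
$\xi := \sum_{\nu \in \M} w_\nu \nu$.
It is positive everywhere, since $\M$ contains $h \mapsto |\E|^{-|h|}$.
Finally, we fix summable \emph{discounts} $\gamma_t \geq 0$
and put $\Gamma_t := \sum_{k \geq t} \gamma_k$.

\begin{definition}[Value Function]
\label{def:value}
Let $t := |h| + 1$.
If $\Gamma_t \nu(h) = 0$, the \emph{value} $V^\pi_\nu(h)$ is $0$.
Otherwise
\begin{equation}\label{eq:value}
V^\pi_\nu(h) ~:=~
\frac{1}{\Gamma_t} \sum_{k \geq t} ~\sum_{e_t, \ldots, e_k \in \E}
\gamma_k\, r(e_k)\, \frac{\nu(h a_t e_t \ldots a_k e_k)}{\nu(h)},
\end{equation}
where the actions $a_t, \ldots, a_k$ are chosen by $\pi$.
\end{definition}

By \eqref{eq:semimeasure}, values lie in $[0,1]$.
Splitting off the first step gives, with $a := \pi(h)$,
\begin{equation}\label{eq:recursion}
V^\pi_\nu(h) ~=~
\sum_{e \in \E}
\frac{\gamma_t r(e) + \Gamma_{t+1} V^\pi_\nu(hae)}{\Gamma_t}
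\cdot \frac{\nu(hae)}{\nu(h)}.
\end{equation}
\citet{LH:2015} take this recursion as the definition.
Unrolling it returns \eqref{eq:value}, because $\Gamma_k \to 0$.

\begin{definition}[Optimal Policies and Actions]
\label{def:optimal}
Let $V^*_\nu(h) := \sup_\pi V^\pi_\nu(h)$.
A policy is \emph{$\nu$-optimal} iff it attains $V^*_\nu(h)$ at every history $h$.
An action is \emph{$\nu$-optimal at $h$} iff
some $\nu$-optimal policy takes it at $h$.
\end{definition}

AIXI is any $\xi$-optimal policy.
This definition presupposes the standard fact that such a policy exists
\citep[Thm.~10]{LH:2014};
for completeness, Appendix~\ref{app:additional} has a proof.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Dogmatic Prior}
\label{sec:dogmatic}

An agent that believes \eqref{eq:rescaling} expects
its first deviation from $\pi$ to be fatal with probability at least $1 - q$.
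It will not take that risk while $\pi$ is worth more than $q$.

\begin{theorem}[{Dogmatic Prior; \citealp[Thm.~7]{LH:2015}}]
\label{thm:dogmatic}
For every computable policy $\pi$, every universal mixture $\xi$,
and every $\varepsilon > 0$,
some universal mixture $\xi'$ has the following property.
If $h$ is consistent with $\pi$ and $V^\pi_\xi(h) > \varepsilon$,
then $\pi(h)$ is the unique $\xi'$-optimal action at $h$.
\end{theorem}

We first check that the rescaled function is a universal mixture,
and then compare following $\pi$ with deviating from it.

\begin{proof}
Fix a rational $q$ with $0 < q \leq \min\{\varepsilon, 1\}$
and define $\xi'$ by \eqref{eq:rescaling}.
For $\nu \in \M$, let $\nu|_\pi$ equal $\nu$
on histories consistent with $\pi$ and $0$ elsewhere.
Consistency is decidable and inherited by prefixes, so $\nu|_\pi \in \M$.
Hence
\[
\xi' ~=~ \sum_{\nu \in \M} w_\nu \big( q\,\nu + (1-q)\,\nu|_\pi \big)
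\]
is a universal mixture:
the total weight is unchanged,
and each $\nu$ keeps weight at least $q w_\nu > 0$.

Let $h$ be consistent with $\pi$ and $V^\pi_\xi(h) > \varepsilon$;
in particular $\Gamma_{|h|+1} > 0$.
Following $\pi$ from $h$ produces only consistent histories,
on which $\xi' = \xi$. Thus
\begin{equation}\label{eq:follow}
V^\pi_{\xi'}(h) ~=~ V^\pi_\xi(h) ~>~ \varepsilon.
\end{equation}
Now let $\tilde\pi$ be any policy with $\beta := \tilde\pi(h) \neq \pi(h)$.
The first fraction in \eqref{eq:recursion} is at most $1$, so
\begin{equation}\label{eq:deviate}
V^{\tilde\pi}_{\xi'}(h)
~\leq~ \sum_{e \in \E} \frac{\xi'(h\beta e)}{\xi'(h)}
~\overset{\eqref{eq:rescaling}}{=}~
  q \sum_{e \in \E} \frac{\xi(h\beta e)}{\xi(h)}
~\overset{\eqref{eq:semimeasure}}{\leq}~ q
~\leq~ \varepsilon.
\end{equation}
Therefore every $\xi'$-optimal policy takes the action $\pi(h)$ at $h$.
\end{proof}

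\begin{remark}[Semicomputability is Preserved]
\label{rem:lsc}
The proof assumes nothing about the computability of $w$.
If $w$ is lower semicomputable, then $\xi \in \M$ and so $\xi|_\pi \in \M$.
In that case $\xi' = q\,\xi + (1-q)\,\xi|_\pi$
also arises from a lower semicomputable universal prior,
namely $qw$ with additional weight $1 - q$ on the single environment $\xi|_\pi$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Pareto Optimality}
\label{sec:Pareto}

Letting the interaction end at the first deviation
also simplifies the treatment of Pareto optimality.

\begin{definition}[{Pareto Optimality; \citealp[Def.~5.22]{Hutter:2005}}]
A policy $\tilde\pi$ \emph{dominates} $\pi$ in a class of environments iff
$V^{\tilde\pi}_\nu(\epsilon) \geq V^\pi_\nu(\epsilon)$
for every $\nu$ in the class, with at least one strict inequality.
An undominated policy is \emph{Pareto optimal}.
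\end{definition}

\begin{theorem}[{All Policies are Pareto Optimal; \citealp[Thm.~18]{LH:2015}}]
\label{thm:Pareto}
In a class of environments that contains $\M$, no policy dominates another.
\end{theorem}

Like the original proof, ours replays a history that separates the two policies.
The original then branches into heaven and hell.
We choose the history so that it ends in a reward, and stop there.

\begin{proof}
Suppose $V^{\tilde\pi}_\rho(\epsilon) > V^\pi_\rho(\epsilon)$
for some environment $\rho$.
Then the two sums \eqref{eq:value} differ in some term.
So there are percepts $e_1, \ldots, e_k$ with $\gamma_k r(e_k) > 0$
along which $\pi$ and $\tilde\pi$ do not choose the same first $k$ actions.
Let $g$ be the history with these percepts that is consistent with $\pi$,
and let $\mu$ be $1$ on the prefixes of $g$ (including $g$) and $0$ elsewhere.
This function satisfies \eqref{eq:semimeasure} and is given by a finite table,
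so $\mu \in \M$.
In $\mu$ the policy $\pi$ collects all $k$ rewards of $g$,
while $\tilde\pi$ collects only those before its first deviation from $g$.
Hence
$V^\pi_\mu(\epsilon) - V^{\tilde\pi}_\mu(\epsilon)
\geq \gamma_k r(e_k) / \Gamma_1 > 0$,
and $\tilde\pi$ does not dominate $\pi$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
\label{sec:discussion}

\subsection{Summary}

The original proof of Theorem~\ref{thm:dogmatic}
computes values in the components of the new mixture and then recombines them,
which is why it needs posterior weights and linearity.
In our proof the components serve only to show that $\xi'$ is universal.
Both value bounds are read off \eqref{eq:rescaling},
and nothing beyond the deviating step is ever examined.
Table~\ref{tab:comparison} lists the differences.
The consequences for policy emulation and Legg-Hutter intelligence
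\citep[Cor.~8, 9, 13 \& 15]{LH:2015}
use the theorem only through its statement,
so their derivations are unaffected.

\begin{table}[t]
\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
Ingredient & \citet{LH:2015} & Section~\ref{sec:dogmatic} \\
\hline
Auxiliary environment & switches to hell & is set to $0$ off policy \\
Posterior weights & computed along $\pi$ & not used \\
Linearity of $V^\pi_\nu$ in $\nu$ & separate lemma & not used \\
A percept with reward $0$ & assumed & not needed \\
Semicomputability of $\xi$ & used & not needed
\end{tabular}
\end{center}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:dogmatic}.}
\label{tab:comparison}
\end{table}

\subsection{Universal Turing Machines}

The rescaling can be carried out directly on a machine.
Suppose $\xi(h)$ is the probability that a universal monotone machine $U$,
given the actions of $h$ and a uniformly random program,
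produces output beginning with the percepts of $h$.
Take $q = 2^{-n} \leq \varepsilon$.
Let $U'$ read $n$ program bits and then simulate $U$ on the rest of the program.
Unless those $n$ bits are all zero,
$U'$ checks before printing each percept that
the action preceding it agrees with $\pi$, and halts if it does not.
The machine $U'$ is universal, since it runs $U$ on the prefix $0^n$.
On a consistent history all checks pass,
and an inconsistent history can be produced only with the prefix $0^n$.
So $U'$ induces exactly \eqref{eq:rescaling}.

\subsection{Death and Hell}

Our proof uses environments that can end the interaction,
but it also yields the theorem with hell in place of death.
This is an instance of the equivalence found by \citet{MEH:2016},
and is quickly checked.
Suppose some percept $z$ has reward $0$.
Replace each $\nu|_\pi$ by the environment that
follows $\nu$ until the first deviation and emits $z$ from then on.
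The resulting universal mixture $\xi''$ agrees with $\xi'$
on consistent histories and on histories whose last reward is nonzero.
No other histories contribute to \eqref{eq:value} when $h$ is consistent,
so \eqref{eq:follow} and \eqref{eq:deviate} hold for $\xi''$ as well.
For rational $\varepsilon$ and $q = \varepsilon/(1+\varepsilon)$,
the mixture $\xi''$ is a constant multiple of the one used by \citet{LH:2015}.
Moreover, the replacement maps computable measures to computable measures,
so the argument also covers mixtures over that smaller class.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{List of Notation}
\label{app:notation}

\begin{tabular}{lp{0.76\textwidth}}
$\A, \E, \Hist$ & the sets of actions, percepts, and histories \\
$r(e)$ & the reward in percept $e$ \\
$h, g$ & histories \\
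$\epsilon$ & the empty history \\
$\varepsilon$ & the value threshold in Theorem~\ref{thm:dogmatic} \\
$q$ & the rational rescaling factor \\
$\gamma_t, \Gamma_t$ & the discount at time $t$ and its tail sum \\
$\pi, \tilde\pi$ & policies \\
$\nu, \mu, \rho$ & environments \\
$\nu|_\pi$ & $\nu$ set to $0$ on histories inconsistent with $\pi$ \\
$\M$ & the lower semicomputable environments \\
$w, \xi$ & a universal prior and its mixture \\
$\xi', \xi''$ & the rescaled mixture and its hell variant \\
$V^\pi_\nu, V^*_\nu$ & the value of $\pi$ and the optimal value in $\nu$ \\
$U, U'$ & universal monotone machines
\end{tabular}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Additional Material}
\label{app:additional}

The usual dynamic programming argument shows that AIXI is well defined.

\begin{lemma}[Optimal Policies Exist]
Every universal mixture $\xi$ has a $\xi$-optimal policy.
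\end{lemma}
\begin{proof}
For each history $h$, with $t := |h| + 1$,
let $\pi(h)$ be an action $a$ that maximizes
\[
Q(h,a) ~:=~ \sum_{e \in \E}
\big( \gamma_t r(e) + \Gamma_{t+1} V^*_\xi(hae) \big) \frac{\xi(hae)}{\xi(h)}.
\]
By \eqref{eq:recursion}, $\Gamma_t V^*_\xi(h) \leq Q(h, \pi(h))$.
Put $D(h) := \Gamma_t \big( V^*_\xi(h) - V^\pi_\xi(h) \big) \in [0, \Gamma_t]$.
Subtracting the recursion for $\Gamma_t V^\pi_\xi(h)$
and using \eqref{eq:semimeasure} gives
$D(h) \leq \max_e D(h\,\pi(h)\,e)$,
which also holds trivially if $\Gamma_t = 0$.
Iterating $n$ times yields $D(h) \leq \Gamma_{t+n} \to 0$,
so $\pi$ is $\xi$-optimal.
\end{proof}

\end{document}
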